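# The Manifold Regularizer of MR-GAN Matches the Jensen–Shannon Divergence up to Dimension-Free Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold regularized GANs penalize the Dirichlet energy of the displacement between a real sample and the generated sample paired with it. We determine what this penalty measures when the embedding maps the data to a standard Gaussian. With a term that removes translations, the penalty dominates the Jensen–Shannon divergence for every generator, invertible or not. Our main result is the converse. Every distribution whose density relative to the data lies between $1/K$ and $K$ is produced exactly by a generator with one extra noise coordinate, at a penalty of at most $K^C$ times that divergence. The exponent $C$ is universal, the density need only be measurable, and a polynomial dependence on $K$ is necessary. In particular, every bounded perturbation of a Gaussian measure is a Sobolev image of a Gaussian measure, with bounds independent of the dimension.

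## 1. Introduction

Against an unrestricted discriminator, a generative adversarial network (GAN) minimizes the Jensen–Shannon (JS) divergence to the data [1]. Discriminators of realistic size enforce much less. Arora et al. [2] showed that they can be fooled by distributions of small support, while the JS divergence itself does not generalize from polynomially many samples.

Li et al. [3] proposed to regularize the generator instead. Their MR-GAN pairs a real sample $x$ with a generated sample $y$ and penalizes $\|\nabla_{\mathcal M}(\psi(y)-\psi(x))\|^2$, where $\psi$ embeds the data manifold $\mathcal M$. The aim was to prevent mode collapse, and their experiments support this. Their analysis leaves two questions open: *a)* does a small penalty force the generated distribution to be close to the data, and *b)* can every distribution close to the data be generated with a small penalty?

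We give dimension-free answers to both. The second question is the harder one. Divergences ignore the smoothness of a density, whereas the usual transport maps need that smoothness to have a controlled derivative. We therefore do not solve a transport equation directly. We construct Lipschitz maps whose output density satisfies only an *upper* bound, and then pack infinitely many of them under the target density until no room is left.

### 1.1. Related Work

Bai, Ma and Risteski [4] prevent mode collapse by matching the discriminators to a restricted class of generators. Jacobian clamping [5] constrains the derivative of the generator. Gradient penalties on transport maps appear in [6], and the infinitesimal link between $H^1$ metrics on diffeomorphisms and the Fisher–Rao metric is developed in [7].

Talagrand's inequality [8] bounds the displacement of the optimal map from a Gaussian by relative entropy. Entropy also controls the derivative of this map, but through an integrand that grows only linearly in large eigenvalues [9]. Dimension-free quadratic bounds use the Fisher information [10], and Lipschitz bounds assume regularity of the log-density [11]. For a density that is only bounded above and below, the classical results depend on the dimension. They give Hölder maps [12], $W^{1,1+\varepsilon}$ optimal maps [13], and bi-Lipschitz solutions of the Jacobian *inequality* in the plane [14]. Optimal maps need not lie in $W^{1,2}$ [15], and bi-Lipschitz solutions of the equation need not exist [16]. We know of no earlier dimension-free bound on the Dirichlet energy for such densities.

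For question *a)*, related tools are Davydov's estimates for image measures [17] and dimension-free Lipschitz approximation in Gaussian space [18]. Our argument uses Stein's integration by parts, as in [19].

Several ideas in the proofs are borrowed. Lemma 1 adapts the obstacle problem decomposition of Ouyang, Spector and Stockdale [20] to vector-valued functions on Gaussian space. The use of positivity to turn a weak-type estimate into an $L^1$ estimate goes back to Allard and is central in [21]. Building a transport from small steps follows Moser [22], and adding generators to cover missing mass is the idea of AdaGAN [23].

### 1.2. Contribution

- The regularizer bounds the JS divergence with a universal constant. This half holds for any data distribution observed with Gaussian noise (Theorem 1).
- Every bounded perturbation of a Gaussian has an exact generator with one extra latent coordinate and dimension-free bounds on all moments of its derivative (Theorem 2, the main result).
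- Hence the regularizer with the best pairing is equivalent to the JS divergence for bounded likelihood ratios. Near-optimal generators are close to the data, however weak the discriminator is (Theorem 3).

## 2. Preliminaries

### 2.1. GANs and Divergences

We write $\mu$ for the data distribution, $\nu$ for the generated distribution, and $\gamma$ for the standard Gaussian on $\mathbb R^k$. The norm $|\cdot|$ is Euclidean for vectors and Hilbert–Schmidt for matrices. The letters $c,C$ denote positive universal constants that may change from line to line. None depends on a dimension.

It is convenient to use the triangular discrimination
$$\Delta(\nu,\mu)=\int\frac{(d\nu-d\mu)^2}{d\nu+d\mu}.$$
It is jointly convex and invariant under measurable bijections. With natural logarithms it satisfies [24]
$$\tfrac14\Delta\le \mathrm{JS}\le\tfrac{\log 2}{2}\Delta. \tag{1}$$

### 2.2. Manifold Regularization

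The empirical regularizer of [3] is
$$\frac1{m^2}\sum_{i,j}w_{ij}\,|\psi(y_i)-\psi(x_i)-\psi(y_j)+\psi(x_j)|^2, \tag{2}$$
where $w_{ij}$ is a heat kernel weight on the real samples. It is meant as a graph approximation of the Dirichlet energy of $\psi(y)-\psi(x)$. We study that population energy.

## 3. The Regularizer as a Divergence

### 3.1. Paired Generators

The manifold gradient makes sense only if $y$ depends on $x$. A *paired generator* is a measurable map $y=G(x,h)$, locally Lipschitz in $x$, where $x\sim\mu$ and $h$ is independent noise. We write $\nu_G$ for the law of $y$. For $G$ with values in $\mathcal M$, set
$$R_{\mathcal M}(G)=\mathbb E\big[\,|\nabla_{\mathcal M}(\psi(y)-\psi(x))|^2+|\psi(y)-\psi(x)|^2\,\big].$$
The first term is the regularizer of [3]. The second is needed because the first does not see translations. The cost of a distribution is that of its best pairing:
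$$\mathcal R(\nu)=\inf\{R_{\mathcal M}(G):\nu_G=\nu\}.$$
For a measuring function $\phi$ and a weight $\lambda>0$, the MR-GAN objective is
$$\mathcal F(G,D)=\mathbb E\,\phi(D(x))+\mathbb E\,\phi(1-D(y))+\lambda R_{\mathcal M}(G).$$

### 3.2. Outline of the Construction

**One-sided steps.** For a small bounded function $g$, we find a bi-Lipschitz map whose output density is at most $e^g$, up to normalization and a constant slack of order $\int g^2d\gamma$. We ask only for an inequality, and this is what makes a Lipschitz solution possible.

**Amplification.** Composing $O(\log A)$ steps concentrates mass on a prescribed set by a factor of nearly $A$, at a cost polynomial in $A$.

**Packing.** We reserve a small constant part of the target density and split it into portions of size about $n^{-2}$. The $n$-th map spends one portion and fills a fraction of about $n^{-1/2}$ of what remains. The remainder decays like $e^{-c\sqrt n}$ for fixed $K$, which beats the polynomial cost. The extra noise coordinate passes continuously through all these maps.

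## 4. Theoretical Analysis

Proofs are in the supplementary material.

### 4.1. Assumptions

**Assumption 1.** The embedding $\psi:\mathcal M\to\mathbb R^k$ is a $C^1$ diffeomorphism that maps $\mu$ to $\gamma$. The singular values of $d\psi$ lie in $[1/L_\psi,L_\psi]$.

This describes an ideal encoder with bounded distortion. It is used only in Theorem 3.

**Assumption 2.** The distribution $\nu$ has a measurable density $f=d\nu/d\mu$ with $1/K\le f\le K$, where $K\ge2$.

This is used only for upper bounds on the regularizer. Section 5 shows that neither bound on $f$ can be dropped.

### 4.2. Analytical Results

**Mode Collapse.** The first result needs neither assumption.

**Theorem 1.** *Let $\mu=\mu_0*N(0,\sigma^2I_d)$, where $\mu_0$ is any probability measure on $\mathbb R^d$. Let $G$ be a paired generator with values in $\mathbb R^d$, and put $u(x,h)=G(x,h)-x$. Then*
$$\Delta(\nu_G,\mu)\le3\,\mathbb E\big[\,|\nabla_xu|^2+\sigma^{-2}|u|^2\,\big].$$

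Thus a generator that misses a set of data mass $\delta$ pays at least $\delta/3$, whatever the shape of the set. The right side is an expectation. If its integrand is at most $B$, then $m$ held-out samples estimate it to within $O(B/\sqrt m)$, with no further dependence on the dimension.

**Exact Generation.** The main result goes in the opposite direction.

**Theorem 2.** *Let $\nu=f\gamma$ be a probability measure on $\mathbb R^k$ with $1/K\le f\le K$, where $K\ge2$. There is a locally Lipschitz map $G:\mathbb R^k\times\mathbb R\to\mathbb R^k$ with the following properties. For a standard Gaussian $(x,h)\in\mathbb R^{k+1}$, the law of $G(x,h)$ is exactly $\nu$. Moreover, $u=G-x$ satisfies*
$$\mathbb E\big(|u|^2+|\nabla_xu|^2+|\partial_hu|^2\big)^{\ell/2}\le(K\ell)^{C\ell}\,\Delta(\nu,\gamma)\qquad\text{for every }\ell\ge2.$$

For bounded perturbations, this adds a full derivative to Talagrand's inequality. It also bears on the question raised in [3] about Jacobian clamping. By Markov's inequality, the operator norm of $\nabla G$ exceeds $\Lambda$ with probability at most $C\exp(-c\Lambda^{c}/K)$. The same tail bound holds for bounded perturbations of any 1-Lipschitz image $\Psi_\#\gamma$: apply the theorem to $f\circ\Psi$ and compose with $\Psi$.

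**Equivalence and Equilibrium.** The two results together identify the regularizer.

**Theorem 3.** *Let Assumption 1 hold, and let $\nu$ be a distribution on $\mathcal M$.*

*(a) We have $\mathcal R(\nu)\ge\frac{2}{3\log2}\,L_\psi^{-2}\,\mathrm{JS}(\nu,\mu)$.*

*(b) Under Assumption 2, we have $\mathcal R(\nu)\le K^CL_\psi^2\,\mathrm{JS}(\nu,\mu)$.*

*(c) Consider any class of discriminators that contains the constant $1/2$. If $\sup_D\mathcal F(G,D)\le2\phi(1/2)+\varepsilon$, then $\Delta(\nu_G,\mu)\le3L_\psi^2\varepsilon/\lambda$.*

Part (c) contrasts with unregularized GANs, where a near-optimal value is compatible with small support [2].

The added term in $R_{\mathcal M}$ can be replaced by mean matching if the noise is also differentiated. Let $\mathcal E(\nu)$ be the infimum of $\mathbb E[|\nabla_xu|^2+|\partial_hu|^2]$ over locally Lipschitz generators of $\nu$ on $\mathbb R^{k+1}$. Theorems 1 and 2 and the Gaussian Poincaré inequality give, for $\nu$ as in Theorem 2,
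$$\tfrac16\Delta(\nu,\gamma)\le\mathcal E(\nu)+\Big|\int y\,d\nu(y)\Big|^2\le K^C\Delta(\nu,\gamma).$$

## 5. Examples

We report no numerical experiments. The following examples show the role of the hypotheses. In the first two, $\mu=\gamma$ and $\psi$ is the identity.

### 5.1. A Narrow Gap

Let $k=1$ and $I=(-1/K,1/K)$. Let $f=1/K$ on $I$, with $f$ constant elsewhere. Then $\Delta(\nu,\gamma)\le C/K$ and $\nu(I)\le K^{-2}$.

Suppose $\nu_G=\nu$ and $R=R_{\mathcal M}(G)$ is below a small universal constant. For at least half of the noise values, $G(\cdot,h)$ takes a value below $-1/2$ on $[-2,-1]$ and a value above $1/2$ on $[1,2]$. It therefore crosses $I$ within $[-2,2]$, where the Gaussian density is bounded below. Hence
$$K^{-1}\le C\,\mathbb E\big[|\partial_xG|\mathbf 1_{\{G\in I\}}\big]\le C\nu(I)+C\sqrt{\nu(I)R}\le CK^{-2}+CK^{-1}\sqrt R.$$
For large $K$ this gives $\mathcal R(\nu)\ge c\ge c'K\Delta(\nu,\gamma)$. So a polynomial factor in $K$ is necessary.

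### 5.2. A Distant Mode

Let $\nu=\frac12\gamma+\frac12N(a,I)$. Then $f\ge1/2$ and $\Delta\le2$, but $\mathcal R(\nu)\ge|\mathbb Eu|^2=|a|^2/4$. So a lower bound on $f$ alone is not enough.

### 5.3. Independent Pairing

Suppose the $y_i$ in (2) are i.i.d. and independent of the $x_i$. The cross terms then have mean zero, so the expectation of (2) is a constant plus a positive multiple of the total variance of $\psi(y)$. This is smallest for a collapsed generator. The guarantees above therefore require a genuine pairing.

## 6. Conclusion

With the best pairing and a Gaussianizing embedding, the regularizer of MR-GAN agrees with the JS divergence on bounded likelihood ratios, up to constants that do not depend on the dimension. Our results concern the population objective. The construction is not an efficient algorithm, and we make no claim about training dynamics. We do not know whether the extra coordinate in Theorem 2 can be removed, or whether $G$ can be made globally Lipschitz, while keeping the bounds dimension-free.

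# Supplementary Material

Integrals without a stated measure are with respect to $\gamma$, and so are densities. Inequalities between functions hold almost everywhere.

## A. A Supersolution Lemma

Let $\mathcal L=\operatorname{tr}\nabla^2-x\cdot\nabla$. Let $\mathbb H$ be the orthogonal sum of the symmetric $k\times k$ matrices and $\mathbb R^k$, and put $\mathcal D\varphi=(\nabla^2\varphi,\nabla\varphi)\in\mathbb H$. Let $M$ act on $\mathbb H$ as $2$ on the first summand and $1$ on the second. We use the following standard facts [25].

- The domain of $\mathcal L$ in $L^2(\gamma)$ is $W^{2,2}(\gamma)$, and polynomials are dense in it. Its range consists of the functions of mean zero.
- We have $\|\mathcal D\varphi\|_2=\|\mathcal L\varphi\|_2$. Hence the range of $\mathcal D$ is closed in $L^2(\gamma;\mathbb H)$.
- For polynomials, $\mathcal D\mathcal L\varphi=(\mathcal L-M)\mathcal D\varphi$.
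- The adjoint $\mathcal D^*$ is a second-order differential operator. It maps $W^{2,2}(\gamma;\mathbb H)$ into the mean-zero functions of $L^2(\gamma)$.

Say that $F\in L^2(\gamma;\mathbb H)$ *represents* $w\in L^2(\gamma)$ if
$$\int w\,\mathcal L\varphi=\int\langle F,\mathcal D\varphi\rangle\qquad\text{for all }\varphi\in W^{2,2}(\gamma).$$
Every $w$ has a representative, namely $\mathcal D\varphi_w$ with $\mathcal L\varphi_w=w-\int w$. Define
$$\Theta(F,w)=\max_{|V|\le1/2}\big(\langle F,V\rangle-w|V|^2\big).$$

**Lemma 1.** *If $w\in L^2(\gamma)$ is a probability density and $F$ represents $w$, then*
$$\int\frac{(w-1)^2}{w+1}\le12\int\Theta(F,w).$$

*Proof.* Let $W\in W^{1,2}(\gamma;\mathbb H)$ minimize the coercive convex functional
$$\int\tfrac12|\nabla W|^2+\tfrac12\langle MW,W\rangle+3|W|-\langle F,W\rangle,$$
and put $\Omega=\{W\ne0\}$. The optimality condition gives a field $B$ such that
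$$(M-\mathcal L)W=F-B,\qquad|B|\le3,\qquad B=3W/|W|\ \text{ on }\Omega.$$
In particular $W\in W^{2,2}(\gamma;\mathbb H)$. The first and second derivatives of $W$ vanish almost everywhere on $\Omega^c$. So $B=F$ and $\mathcal D^*W=0$ there.

Test the equation with $W/\sqrt{|W|^2+\varepsilon}$. This is the gradient of a convex function evaluated at $W$, so the left side is nonnegative. Letting $\varepsilon\to0$ gives
$$3\gamma(\Omega)\le\int_\Omega|F|. \tag{3}$$

For polynomials $\varphi$, the commutation rule gives $\int\langle F-B,\mathcal D\varphi\rangle=-\int(\mathcal D^*W)\mathcal L\varphi$. So the mean-zero function $b=w-1+\mathcal D^*W$ satisfies $\int b\,\mathcal L\varphi=\int\langle B,\mathcal D\varphi\rangle$, and therefore $\|b\|_2\le\|B\|_2$.

Let $m$ be the average of $w$ over $\Omega$, with $m=1$ if $\Omega$ is null. We have $b=w-1$ on $\Omega^c$, and both functions have mean zero. Hence the average of $b$ over $\Omega$ is $m-1$. By Jensen's inequality,
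$$\int_{\Omega^c}\big((w-1)^2-|F|^2\big)+\gamma(\Omega)\big((m-1)^2-9\big)\le0. \tag{4}$$

We now use the identity $(z-1)^2+9-3z=(z-3)^2+z+1$ twice.

On $\Omega^c$ we have $|F|\le3$. Taking $V=F/6$ gives $12\Theta-|F|^2\ge|F|^2(1-w/3)$. The right side is nonnegative when $w\le3$, and at least $9-3w$ when $w>3$. In both cases,
$$12\Theta+(w-1)^2-|F|^2\ge\frac{(w-1)^2}{w+1}. \tag{5}$$

On $\Omega$ we use $12\Theta\ge6|F|-3w$. With (3), this gives
$$12\int_\Omega\Theta+\gamma(\Omega)\big((m-1)^2-9\big)\ge\gamma(\Omega)(m+1)\ge\int_\Omega\frac{(w-1)^2}{w+1}. \tag{6}$$
Integrate (5) over $\Omega^c$, add (6), and apply (4). ∎

**Lemma 2.** *(a) For every measurable $a:\mathbb R^k\to[-1,1]$ there is $\varphi\in W^{2,2}(\gamma)$ with $|\mathcal D\varphi|\le1/2$ and*
$$\mathcal L\varphi+|\mathcal D\varphi|^2\le g_a:=\frac1{12}\Big(a^2-2a+\int(a^2+2a)\Big).$$

*(b) For every measurable $g$ with $|g|\le1/12$ there is $\varphi\in W^{2,2}(\gamma)$ with $|\mathcal D\varphi|\le1/2$ and*
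$$\mathcal L\varphi\le g+\int(24g^2-g),\qquad\int|\mathcal D\varphi|^2\le24\int g^2.$$

*Proof.* (a) Let $\mathcal K=\{V\in L^2(\gamma;\mathbb H):|V|\le1/2\}$, which is convex and weakly compact. Let $\mathcal P$ be the convex set of pairs $(w,F)$ as in Lemma 1. Put
$$\Phi(V;w,F)=\int\langle F,V\rangle-w|V|^2+g_aw.$$
For every pair in $\mathcal P$,
$$12\int g_aw=\int a^2(w+1)-2a(w-1)\ge-\int\frac{(w-1)^2}{w+1}.$$
So Lemma 1 gives $\max_{V\in\mathcal K}\Phi\ge0$.

The function $\Phi$ is concave and weakly upper semicontinuous in $V$, and it is linear and continuous in $(w,F)$. By the minimax theorem [26], $\max_{\mathcal K}\inf_{\mathcal P}\Phi=\inf_{\mathcal P}\max_{\mathcal K}\Phi$. Hence a single $V\in\mathcal K$ has $\Phi\ge0$ on all of $\mathcal P$.

Every $F$ orthogonal to the range of $\mathcal D$ represents $w=1$, and so do its multiples. Thus $V$ is orthogonal to all such $F$, which means $V=-\mathcal D\varphi$ for some $\varphi$. Now $\Phi\ge0$ says that $\int w(g_a-\mathcal L\varphi-|\mathcal D\varphi|^2)\ge0$ for every density $w\in L^2$. This proves (a).

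(b) Take $a=1-\sqrt{1+12g}$. Then $a^2-2a=12g$ and $|a|\le12|g|\le1$. Hence
$$g_a=g-\int g+\tfrac16\int a^2\le g+\int(24g^2-g).$$
The first bound follows from (a). The second follows by integrating (a), since $\int\mathcal L\varphi=0$. ∎

## B. Proof of Theorem 1

First let $\mu=\gamma$ and $\sigma=1$, and let $G(x)=x+u(x)$ use no noise. Write $R=\int|\nabla u|^2+|u|^2$, which we may assume finite.

Let $\varphi$ be smooth with $\mathcal D\varphi$ bounded. Gaussian integration by parts for $Y=\nabla\varphi\circ G$ gives $\int\operatorname{div}Y-x\cdot Y=0$. Since $x=G-u$, this reads
$$\int\mathcal L\varphi\,d\nu_G=-\int\langle\nabla^2\varphi(G),\nabla u\rangle+\nabla\varphi(G)\cdot u.$$
By Young's inequality,
$$\int\big(\mathcal L\varphi+|\mathcal D\varphi|^2\big)\,d\nu_G\ge-R/4. \tag{7}$$

Let $a:\mathbb R^k\to[-1,1]$ be continuous, and take $\varphi$ from Lemma 2(a). Let $P_t$ be the Ornstein–Uhlenbeck semigroup. The function $P_t\varphi$ is smooth, $\mathcal LP_t\varphi=P_t\mathcal L\varphi$, and $|\mathcal DP_t\varphi|^2\le P_t|\mathcal D\varphi|^2\le1/4$. So
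$$\mathcal LP_t\varphi+|\mathcal DP_t\varphi|^2\le P_tg_a$$
at every point. Apply (7) to $P_t\varphi$ and let $t\to0$. Since $g_a$ is bounded and continuous, we obtain $\int g_a\,d\nu_G\ge-R/4$, that is,
$$\int2a\,d(\nu_G-\gamma)-\int a^2\,d(\nu_G+\gamma)\le3R.$$
Let $a$ approach $d(\nu_G-\gamma)/d(\nu_G+\gamma)$ in $L^2(\nu_G+\gamma)$. This yields $\Delta(\nu_G,\gamma)\le3R$.

In general, write $x=z+\sigma\xi$ with $z\sim\mu_0$ and $\xi$ standard Gaussian. Condition on $(z,h)$, rescale, and apply the case just proved. Then average, using the joint convexity of $\Delta$. ∎

## C. Proof of Theorem 2

We first use noise $h$ uniform on $[0,1]$. A *loop* is a Lipschitz map $G:\mathbb R^k\times[0,1]\to\mathbb R^k$ with $G(x,0)=G(x,1)=x$ whose output law has a density, denoted $\rho_G$. Put
$$e_G=\big(|G-x|^2+|\nabla_xG-I|^2+|\partial_hG|^2\big)^{1/2}.$$
Norms of $e_G$ are taken with respect to $\gamma\otimes dh$.

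### C.1. Composing Steps

**Lemma 3.** *Let $|g|\le1/12$, let $N\ge1$ be an integer, and let $0<\eta\le1/2$. There are probability densities $\rho_t$, $0\le t\le N$, with $\rho_0=1$ and*
$$\rho_t\le e^{tg+s_t},\qquad s_0=0,\qquad s_{j+1}=s_j+\int(24g^2-g)\rho_j,$$
*where $s_t$ is linear between consecutive integers. There is also a loop $G$ with*
$$\rho_G=(1-\eta)\rho_N+\frac\eta N\int_0^N\rho_t\,dt,\qquad\|e_G\|_\infty\le\frac{C^N}\eta,\qquad\|e_G\|_2^2\le\frac{C^N}{\eta^2}\int g^2.$$

*Proof.* We construct bi-Lipschitz homeomorphisms $S_t$ of $\mathbb R^k$, starting from the identity. Put $T_t=S_t^{-1}$, and let $\rho_t$ be the density of $(T_t)_\#\gamma$. By change of variables, $\rho_t=J(S_t)$, where
$$J(S)(y)=\det\nabla S(y)\;e^{(|y|^2-|S(y)|^2)/2}.$$
Note that $J(S'\circ S)=(J(S')\circ S)\,J(S)$.

Given $S_j$, apply Lemma 2(b) to $g\circ T_j$ and call the result $\varphi_j$. For $0\le\tau\le1$ define
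$$S_{j+\tau}=(\mathrm{id}+\tau\nabla\varphi_j)\circ S_j.$$
The field $\nabla\varphi_j$ is $\frac12$-Lipschitz. So $S_t$ is $(3/2)^N$-Lipschitz and $T_t$ is $2^N$-Lipschitz.

For symmetric $H$ with $I+H$ positive definite, $\log\det(I+H)\le\operatorname{tr}H$. Hence $J(\mathrm{id}+\tau\nabla\varphi_j)\le e^{\tau\mathcal L\varphi_j}$, and therefore
$$\rho_{j+\tau}\le\rho_j\exp\big(\tau(g+s_{j+1}-s_j)\big). \tag{8}$$
This proves the bound on $\rho_t$. Since $g+s_{j+1}-s_j\le1/3$, it also gives $\rho_t\le e^{N/3}\rho_j$ whenever $j\le t$.

Let $m_t=\sum_{0\le j<t}|\mathcal D\varphi_j|\circ S_j$, so that $m_t\le N/2$. Telescoping gives
$$|S_t(y)-y|\le m_t(y),\qquad|\nabla S_t-I|\le(3/2)^Nm_t,\qquad|\partial_tS_t|\le m_t.$$
The map $(y,t)\mapsto(S_t(y),t)$ is bi-Lipschitz, so we may differentiate its inverse almost everywhere. We find that $|T_t-x|$, $|\nabla T_t-I|$ and $|\partial_tT_t|$ are each at most $3^Nm_t\circ T_t$. Moreover, $S_j$ maps $\rho_j\gamma$ to $\gamma$, so
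$$\int(m_t\circ T_t)^2=\int m_t^2\rho_t\le Ne^{N/3}\sum_{j<t}\int|\mathcal D\varphi_j|^2\le24N^2e^{2N/3}\int g^2.$$

Finally put $G(x,h)=T_{\theta(h)}(x)$. Here $\theta$ rises linearly from $0$ to $N$ on $[0,\eta/2]$, stays at $N$, and returns linearly to $0$ on $[1-\eta/2,1]$. Since $|\theta'|\le2N/\eta$, all the claims follow. ∎

### C.2. Filling Part of a Remainder

**Lemma 4.** *Let $A\ge2$ and $0\le r\le A$, and put $\bar r=\int r$. There are a loop $G$ and a number $p$ such that*
$$p\rho_G\le1+r,\qquad p\ge1+cA^{-1/4}\bar r,\qquad\|e_G\|_\infty\le A^C,\qquad\|e_G\|_2^2\le A^C\bar r.$$

*Proof.* We will apply Lemma 3 with $\eta=1/A$ to a pair $(g,N)$ satisfying
$$0\le g\le\tfrac1{48},\qquad e^{Ng}\le1+r,\qquad N\le C\log A,\qquad\int g^2\le\bar r. \tag{9}$$
The bounds on $e_G$ are then immediate. Also $s_t\le0$, because $24g^2-g\le-g/2$.

Put $\beta_j=e^{-s_j}$ and $\beta=\beta_N$. Integrating $\rho_N\le(1+r)/\beta$ gives $1\le\beta\le1+A$. Lemma 3 gives
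$$\rho_G\le(1+r)\Big(\frac{1-\eta}\beta+\eta\Big).$$
Let $p$ be the reciprocal of the last factor. Then
$$p-1=\frac{(1-\eta)(\beta-1)}{1+\eta(\beta-1)}\ge\frac{\beta-1}4.$$
It remains to choose $(g,N)$ satisfying (9) with $\beta-1\ge cA^{-1/4}\bar r$.

*Case 1: $\int\min(r,1)\ge\bar r/2$.* Take $N=1$ and $g=\min(r,1)/48$. Then (9) holds, and $\beta-1\ge-s_1\ge\frac12\int g\ge\bar r/192$.

*Case 2: $\int(r-1)_+>\bar r/2$.* This integral equals $\int_1^A\gamma(r>v)\,dv$. So there is $v\in[1,A]$ for which the set $E=\{r>v\}$ satisfies
$$v\,\gamma(E)\ge\frac{\bar r}{2\log A}.$$
Take $\delta=1/200$, $g=\delta\mathbf 1_E$ and $N=\lfloor\delta^{-1}\log(1+v)\rfloor$. Then (9) holds, since $\gamma(E)\le\bar r$.

Off $E$ we have $\rho_j\le1/\beta_j$. As $\rho_j$ has total mass one,
$$\int_E\rho_j\ge\frac{\beta_j-1+\gamma(E)}{\beta_j}.$$
With $\delta'=\delta-24\delta^2$, it follows that
$$\beta_{j+1}=\beta_j\exp\Big(\delta'\int_E\rho_j\Big)\ge\beta_j+\delta'\big(\beta_j-1+\gamma(E)\big).$$
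By induction, $\beta-1\ge\gamma(E)\big((1+\delta')^N-1\big)$. Now $\log(1+\delta')\ge7\delta/8$, so $(1+\delta')^N\ge0.99(1+v)^{7/8}$. Since $v\ge1$,
$$\beta-1\ge c\,\gamma(E)\,v^{7/8}\ge\frac{c\,\bar r}{A^{1/8}\log A}\ge c'A^{-1/4}\bar r.\qquad∎$$

### C.3. The First Loop

Put $\chi^2=\int(f-1)^2$ and $q=1/(4K)$. The next lemma makes the remainder proportional to $\chi^2$.

**Lemma 5.** *There are a loop $G_0$ and a number $p_0\in\{0\}\cup[1/4,1]$ such that $r_0=f-q-p_0\rho_{G_0}$ is nonnegative and*
$$\int r_0\le K^C\chi^2,\qquad\|e_{G_0}\|_\infty\le K^C,\qquad\|e_{G_0}\|_2^2\le K^C\chi^2.$$

*Proof.* Let $C_0$ be a universal constant, fixed below. If $K^{C_0}\chi^2>1$, take $p_0=0$ and $G_0(x,h)=x$. From now on assume $K^{C_0}\chi^2\le1$.

The function $\tilde f=1+(f-1)/(1-q)^2$ is a probability density. It satisfies $1/(2K)\le\tilde f\le2K$ and $\int(\tilde f-1)^2\le2\chi^2$. Apply Lemma 3 with
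$$N=\lceil12\log(2K)\rceil,\qquad g=N^{-1}\log\tilde f,\qquad\eta=2q.$$
The elementary bounds $z-1-\log z\le(z-1)^2/z$ and $|\log z|\le|z-1|/\min(z,1)$ give
$$-\int g\le4K\chi^2,\qquad\int g^2\le8K^2\chi^2.$$
This proves the estimates on the resulting loop $G_0$.

By the weighted arithmetic–geometric mean inequality,
$$\rho_t\le U_t:=e^{s_t}\tilde f^{\,t/N}\le e^{s_t}\Big(1+\frac tN(\tilde f-1)\Big). \tag{10}$$
Integration shows that $s_t\ge0$ and $\int(U_t-\rho_t)\le e^{s_t}-1$. Also $g\tilde f^{\,t/N}\ge g$, because $g$ has the sign of $\tilde f-1$. Therefore
$$-\int g\rho_j=-\int gU_j+\int g(U_j-\rho_j)\le4Ke^{s_j}\chi^2+\frac{e^{s_j}-1}{12}.$$
Using $\rho_j\le2Ke^{s_j}$ for the quadratic term, we get
$$s_{j+1}\le\tfrac76s_j+CK^3\chi^2\qquad\text{whenever }s_j\le1.$$
Choose $C_0$ so that $6C(7/6)^NK^3\le K^{C_0}$ for all $K\ge2$. Induction then gives $s:=\max_ts_t\le K^{C_0}\chi^2\le1$.

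The average of $t/N$ along the loop is $1-\eta/2=1-q$. So (10) gives
$$\rho_{G_0}\le e^s\big(1+(1-q)(\tilde f-1)\big)=e^s\,\frac{f-q}{1-q}.$$
Take $p_0=(1-q)e^{-s}\ge1/4$. Then $r_0\ge0$ and $\int r_0=(1-q)(1-e^{-s})\le s$. ∎

### C.4. Packing

For $n\ge1$ let
$$b_n=\frac q{n(n+1)},\qquad A_n=\frac{2K}{b_n}=8K^2n(n+1).$$
Note that $\sum_nb_n=q$. We construct remainders $r_n$ with $0\le r_n\le K+b_1+\dots+b_n\le2K$, starting from $r_0$. Write $\bar r_n=\int r_n$.

Given $r_{n-1}$, apply Lemma 4 to $r_{n-1}/b_n$ with $A=A_n$, and multiply the resulting number by $b_n$. This gives a loop $G_n$ and a weight $p_n$ with
$$p_n\rho_{G_n}\le b_n+r_{n-1},\qquad p_n\ge b_n+cA_n^{-1/4}\bar r_{n-1}.$$
Since $1/b_n\le A_n$, we also have
$$\|e_{G_n}\|_\infty\le A_n^C,\qquad\|e_{G_n}\|_2^2\le A_n^C\,\bar r_{n-1}. \tag{11}$$
Define $r_n=r_{n-1}+b_n-p_n\rho_{G_n}$. It obeys the required bounds, and $\bar r_n\le(1-cA_n^{-1/4})\bar r_{n-1}$. Because $A_n^{-1/4}\ge c(Kn)^{-1/2}$,
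$$\bar r_n\le\bar r_0\exp\big(-c\sqrt{n/K}\big). \tag{12}$$
In particular $r_n\to0$ in $L^1$. Summing the definition of $r_n$ gives
$$f=\sum_{n\ge0}p_n\rho_{G_n},\qquad\sum_{n\ge0}p_n=1. \tag{13}$$

Divide $[0,1)$ into consecutive intervals of lengths $p_0,p_1,\dots$, omitting the first if $p_0=0$. On the $n$-th interval let $G$ be $G_n$, with $h$ rescaled affinely. Every loop begins and ends at the identity, and the intervals accumulate only at $1$. So $G$ is locally Lipschitz on $\mathbb R^k\times[0,1)$. By (13), its output law is exactly $\nu$.

Rescaling multiplies $e_{G_n}$ by at most $1/p_n$. This factor is at most $A_n$ for $n\ge1$, and at most $4$ for $n=0$. Use $\|e\|_\ell^\ell\le\|e\|_\infty^{\ell-2}\|e\|_2^2$ together with Lemma 5, (11) and (12). For every $\ell\ge2$ we obtain
$$\mathbb E\,e_G^{\,\ell}\le K^{C\ell}\chi^2\Big(1+\sum_{n\ge1}n^{C\ell}e^{-c\sqrt{(n-1)/K}}\Big)\le(K\ell)^{C'\ell}\chi^2.$$
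The last step uses $e^{-z}\le(m/z)^m$ with $m=2C\ell+4$. Since $f\le K$, we have $\chi^2\le(K+1)\Delta(\nu,\gamma)$.

Finally, replace the uniform noise by the Gaussian distribution function evaluated at a standard Gaussian variable. That function is 1-Lipschitz and takes values in $(0,1)$. So the output law and the estimates are preserved, and the resulting map is locally Lipschitz on $\mathbb R^{k+1}$. ∎

## D. Proof of Theorem 3

Paired generators $G$ on $\mathcal M$ correspond to paired generators $\tilde G$ on $\mathbb R^k$ through $\tilde G(\psi(x),h)=\psi(G(x,h))$. Put $u(z,h)=\tilde G(z,h)-z$. Then $\psi(y)-\psi(x)=u(\psi(x),h)$, and its manifold gradient is $\nabla_zu\circ d\psi$. By Assumption 1, the quantity $R=\mathbb E[|\nabla_zu|^2+|u|^2]$ satisfies
$$L_\psi^{-2}R\le R_{\mathcal M}(G)\le L_\psi^2R.$$
Both $\Delta$ and Assumption 2 are invariant under $\psi$. Theorem 1 therefore gives
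$$\Delta(\nu_G,\mu)\le3L_\psi^2R_{\mathcal M}(G). \tag{14}$$

Part (a) follows from (14) and (1). Part (b) follows from Theorem 2 with $\ell=2$ and (1). For part (c), the constant discriminator gives
$$2\phi(1/2)+\lambda R_{\mathcal M}(G)\le\sup_D\mathcal F(G,D).$$
Hence $R_{\mathcal M}(G)\le\varepsilon/\lambda$, and (14) completes the proof. ∎
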